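# Two-step nonparametric regression with general error covariance: asymptotic normality and efficiency bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of a regression function with compactly supported, strongly mixing and heterogeneously distributed regressors. The errors are independent of the regressors and linear in independent innovations, with covariance matrix $\Omega$. The smoothness required grows with the dimension; two derivatives suffice for a scalar regressor. If the spectrum of $\Omega$ is tight and bounded below by a multiple of $1/\ln n$, a generalized least squares series fit followed by kernel smoothing has a two-term expansion. The variance of the local term is determined by the diagonal of $\Omega^{-1}$, and the other term is the error in estimating the level of the function. No mixing or summability condition is placed on the errors. When the level term is negligible, the estimator is asymptotically normal. Its variance is then at most those of Martins-Filho and Yao and of Su, Ullah and Wang, and is smaller if the whitening matrix has non-negligible off-diagonal mass. A smoothly parametrized covariance may be estimated. Suppose also that the innovations are identically distributed, the whitening matrix is summable and the parameter estimator is root-$n$ consistent. A correction then divides the variance by the Fisher information of the unknown innovation law and, at rate-optimal bandwidths, attains a minimax bound for the kernel-smoothed regression function.

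*AMS subject classifications:* 62G08, 62G20

*Keywords:* Generalized least squares; Asymptotic efficiency; Mixing processes; Long memory

## 1. Introduction

Correlation among regression errors carries information about the regression function, and much work has gone into using it in kernel smoothing. Ruckstuhl et al. [15] and Wang [20] treat clustered data, while Xiao et al. [21] and Linton and Mammen [11] treat time series. Martins-Filho and Yao [13] brought such problems together in the model

$$Y_i=m(X_i)+U_i,\quad i=1,\dots,n,\qquad E(U)=0,\qquad E(UU')=\Omega=PP'. \tag{1}$$

Here $X_i\in\mathbb R^D$ has density $f_i$, and $\Omega$ is known up to a finite-dimensional parameter. Their main result, Theorem 3, is the asymptotic normality of a two-step local linear estimator, proved for $D=1$. Su, Ullah and Wang [17] lowered its variance by reweighting the second step. Let $p^{ij}$ be the entries of $P^{-1}$, let $K$ be the kernel and $g$ the bandwidth, and put $R_K=\int K^2$. The two variances are

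$$v_n^{MY}=\frac{R_K\sum_i (p^{ii})^{-2}f_i(x)}{g^D\left(\sum_i f_i(x)\right)^2},\qquad v_n^{SUW}=\frac{R_K}{g^D\sum_i (p^{ii})^{2}f_i(x)}. \tag{2}$$

Both depend on the choice of the square root $P$, and both involve only the diagonal of $P^{-1}$. The smaller value

$$\frac{R_K}{g^D\sum_i(\Omega^{-1})_{ii}f_i(x)} \tag{3}$$

is known to be attainable for independent clusters of bounded size [20] and for stationary autoregressive errors [11]. The extension of Wang's approach to a general covariance is raised as a difficulty in [13]. We know of no result that gives (3) in that generality.

Our first contribution is such a result. We take the regressors to be compactly supported, strongly mixing and independent of the errors, and the errors to be linear in independent innovations. We require the spectrum of $\Omega$ to be tight and bounded below by $c/\ln n$. The errors need not be stationary or mixing, and neither $\Omega$ nor $P^{-1}$ need be summable. The variance of our estimator is (3) plus a level term. For regressors with a common density $f$ it is

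$$\frac{R_K}{g^Df(x)\operatorname{tr}\Omega^{-1}}+\frac1{1_n'\Omega^{-1}1_n}. \tag{4}$$

The level term is negligible under the conditions of [13], but it can dominate with long memory or large clusters. Asymptotic normality holds if that term is negligible, if the errors are Gaussian, or if the regressors are identically distributed and a Lindeberg condition holds. A regularized version needs no lower eigenvalue bound and is never asymptotically worse than $v_n^{MY}$ under the error conditions of [13].

Our second contribution concerns what can be gained beyond (3). Suppose that the innovations are iid with unknown law $F$, that $P^{-1}$ is summable, that the covariance parameter enters smoothly and is estimated at rate $\sqrt n$, and that the level term is negligible. We then attain (3) divided by the Fisher information $I_F\ge1$. This improves on [11,20] whenever these conditions hold and $F$ is not Gaussian. At rate-optimal bandwidths, a minimax bound shows that the variance cannot be lowered further with the bias held fixed.

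Several ingredients come from earlier work. Generalized least squares (GLS) series fits for clustered data are analysed by Zhu et al. [24], and following an undersmoothed series fit by a kernel step is a device of Horowitz and Mammen [4]. Comparing empirical and population norms is the usual route to series asymptotics [1]. That long memory affects the level of $m$ rather than its shape is known from [3,8,22], and the two matrix functionals in (4) occur in the rate lower bound of Kulik and Raimondo [9]. Our correction for non-normality uses the growing moment conditions of Newey [14] in the residual-augmented form of Im and Schmidt [7]. For independent observations, adaptation to the error law is obtained by Linton and Xiao [12] and by Young et al. [23]. The new technical step is the norm comparison in Theorem 1, which holds for dense weight matrices with arbitrarily small eigenvalues.

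Section 2 gives the estimator, the assumptions and Theorem 1. Section 3 contains the main results, Section 4 gives applications, and Section 5 is a summary. Proofs are in Appendix A.

## 2. A regression model with general error covariance

All quantities may depend on $n$, while $c,C>0$ denote generic constants. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a function $\psi$ on $[0,1]^D$, $\|\psi\|_r$ is its Lebesgue norm, $\vec\psi=(\psi(X_1),\dots,\psi(X_n))'$ and $\mu_\psi=E\vec\psi$. We write $X=(X_1,\dots,X_n)$ and $\vec y=(Y_1,\dots,Y_n)'$, and fix an interior point $x$.

Divide $[0,1]^D$ into $J=h^{-D}$ cubes of side $h$. Let $\mathcal S$ be the space of functions that are polynomials of degree less than $s$ on each cube. Choose an orthonormal basis $B_1,B_2,\dots$ of $\mathcal S$ whose members are each supported on one cube and bounded by $C\sqrt J$. Let $B$ be the matrix with columns $\vec B_r$. Put

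$$W=(w_{ij})=(\Omega+\kappa_nI_n)^{-1},\qquad q=g^D,\qquad k(u)=q^{-1}K((u-x)/g).$$

The first step is the GLS fit $\tilde m\in\mathcal S$, with coefficient vector $(B'WB)^{-1}B'W\vec y$. The second step smooths it. With $\bar b=(\int kB_r)_r$, the estimator and its variance estimator are

$$\hat m(x)=\int k\tilde m=\bar b'(B'WB)^{-1}B'W\vec y,\qquad \hat V_n=\bar b'(B'WB)^{-1}\bar b. \tag{5}$$

They may be defined arbitrarily when $B'WB$ is singular.

**Assumption A1.** The $X_i$ take values in $[0,1]^D$.

1. The $f_i$ are Lipschitz on this cube with a common constant, and $\bar f_n=n^{-1}\sum_if_i\ge c$ on it.
2. For $i\ne j$, $(X_i,X_j)$ has a density bounded by $C$.
3. The strong mixing coefficients of $\{X_i\}$ satisfy $\alpha(t)\le Ct^{-a}$ for some $a>2$.

**Assumption A2.** $K$ is symmetric, is Lipschitz on $[-1,1]^D$, vanishes elsewhere, and has integral one.

**Assumption A3.** $U=P\varepsilon$, where $P$ is nonrandom, with $n$ square-summable rows and at most countably many columns. The $\varepsilon_j$ are independent of each other and of $X$. They have mean zero, variance one and uniformly integrable squares.

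**Assumption A4.**

1. For every $\epsilon>0$ there is an $M$ such that, for large $n$, at most $\epsilon n$ eigenvalues of $\Omega$ exceed $M$.
2. $0\le\kappa_n\to0$ and $\lambda_{\min}(\Omega)+\kappa_n\ge c/\ln n$.

**Assumption A5.** For an integer $s>D(1+2/a)$ and a constant $C_0$, $m$ belongs to the class $\mathcal M(C_0)$ of $s$ times differentiable functions whose partial derivatives of order $s$ are bounded by $C_0$. For some $\eta>0$,

$$nh^{2s}\le(\ln n)^{-4},\qquad J^{2+4/a}\le n^{1-\eta},\qquad n^\eta h\le g\le n^{-\eta}.$$

For $D=1$, Assumption A1 follows from the design conditions of [13], once the compact set on which $\bar f_n$ is bounded below is taken to be the support. The proof of their Theorem 3 uses that bound at every design point. Assumption A4.1 is the tightness referred to above, and it holds whenever $\operatorname{tr}\Omega\le Cn$. Assumption A4.2 can always be met by taking $\kappa_n=1/\ln n$.

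Assumption A5 permits $h\asymp(n\ln^4n)^{-1/(2s)}$ together with the rate-optimal $g\asymp n^{-1/(2s+D)}$. For $D=1$ it permits $s=2$ and $g\asymp n^{-1/5}$, for every $a>2$.

We center the estimator at $m_g(x)=\int km$. For $D=1$ and fixed $m$,

$$m_g(x)=m(x)+\tfrac12g^2m''(x)\int u^2K(u)\,du+o(g^2),$$

so the bias is that of the estimators in [13,17].

Define two inner products and a linear functional by

$$\langle\phi,\psi\rangle_X=\vec\phi'W\vec\psi,\qquad \langle\phi,\psi\rangle_E=E\langle\phi,\psi\rangle_X,\qquad \ell(\psi)=\int\psi\bar f_n.$$

Let $\lambda\in\mathcal S$ satisfy $\langle\lambda,\psi\rangle_E=\ell(\psi)$ for all $\psi\in\mathcal S$. Put $\Lambda=1+\|W\|=O(\ln n)$ and

$$\tau_n(x)=\sum_iw_{ii}f_i(x),\qquad v_n(x)=\frac{R_K}{q\,\tau_n(x)},\qquad L_n=\|\lambda\|_E^2,\qquad V_n=v_n(x)+L_n.$$

The following theorem supports all the later results.

**Theorem 1.** *Under Assumptions A1, A4 and A5, the following hold for large $n$.*

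1. *$\tau_n\ge cn$ on the cube, and for every square-integrable $\psi$,*
$$\|\psi\|_E^2\ge\mu_\psi'W\mu_\psi+cn\|\psi-\ell(\psi)\|_2^2. \tag{6}$$
2. *$\sup_{0\ne\psi\in\mathcal S}\left|\|\psi\|_X^2/\|\psi\|_E^2-1\right|=o_p(1)$.*
3. *$1\le L_n1_n'W1_n\le C\Lambda$ and $L_n\le(\|\Omega\|+\kappa_n)/n$. If all $f_i$ are equal, then $\lambda$ is the constant $L_n=1/(1_n'W1_n)$.*

## 3. Two-step estimation: asymptotic normality and efficiency

We refer to the following three conditions.

- **(a)** $L_n/v_n(x)\to0$.
- **(b)** The $\varepsilon_j$ are Gaussian.
- **(c)** All $f_i$ are equal and $|P'W1_n|_\infty^2=o(1_n'W1_n)$.

By Theorem 1, (a) holds if $q\Lambda(1+\|\Omega\|)\to0$.

**Theorem 2.** *Let Assumptions A1–A5 hold.*

1. *$\hat V_n/V_n\xrightarrow{p}1$ and*
$$\hat m(x)-m_g(x)=\frac{\vec k'WU}{\tau_n(x)}+\vec\lambda'WU+o_p(V_n^{1/2}). \tag{7}$$
2. *If $\kappa_n=0$ and any one of (a), (b), (c) holds, then*
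$$\hat V_n^{-1/2}(\hat m(x)-m_g(x))\xrightarrow{d}N(0,1).$$
3. *If $\kappa_n=0$ and $x'\ne x$ is another interior point, then, with none of (a)–(c) required,*
$$\frac{\hat m(x)-\hat m(x')-m_g(x)+m_g(x')}{(v_n(x)+v_n(x'))^{1/2}}\xrightarrow{d}N(0,1).$$
4. *For general $\kappa_n$, under (a), every subsequence has a further subsequence along which $v_n(x)^{-1/2}(\hat m(x)-m_g(x))\xrightarrow{d}N(0,\varsigma^2)$ for some $\varsigma^2\le1$.*

When $\kappa_n=0$, $v_n(x)$ is (3). If in addition the $f_i$ are equal, $V_n$ is (4), and the second term of (7) is the error of the GLS estimator of a constant mean. The same standard error serves whichever term dominates. Part 2 needs some condition: if $U_i=\varepsilon_0+\varepsilon_i$ and the $f_i$ are equal, the limit law is that of $\varepsilon_0$.

**Corollary 1.** *Let Assumptions A1–A5 hold, with $P$ square and invertible and all $p^{ii}\ne0$.*

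1. *If $\kappa_n=0$, then $v_n(x)\le v_n^{SUW}\le v_n^{MY}$ and*
$$\frac{v_n(x)}{v_n^{SUW}}=1-\frac{\sum_if_i(x)\sum_{j\ne i}(p^{ji})^2}{\sum_if_i(x)\sum_j(p^{ji})^2}.$$
2. *If $\|\Omega\|\le C$, $\max_i\sum_{j\neq i}|p^{ij}/p^{ii}|\le C$ and $\kappa_n=1/\ln n$, then (a) holds and $v_n(x)\le v_n^{MY}+o(1/(nq))$.*

In part 2, the bound on $\|\Omega\|$ follows from the mixing and moment conditions used in the proofs of [13]. The row-sum bound is part of condition 2 of their Theorem 3.

We next let $\Omega=\Omega(\theta_0)$, with $\theta_0\in\mathbb R^p$ and $p$ fixed. Let $\dot m(x)$ and $\dot V_n$ be (5) computed with $\Omega(\dot\theta)$. The estimator $\dot\theta$ may depend on the data in any way.

**Assumption A6.** There are $b_n\ge1$ such that $b_n|\dot\theta-\theta_0|=o_p(1)$ and, on the ball $|\theta-\theta_0|\le1/b_n$, the function $\Omega(\theta)$ has continuous partial derivatives satisfying

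$$\|W^{1/2}\partial^\nu\Omega(\theta)W^{1/2}\|\le Cb_n^{|\nu|},\qquad 1\le|\nu|\le p+1.$$

**Theorem 3.** *Under Assumptions A1–A6, $\dot m(x)-\hat m(x)=o_p(V_n^{1/2})$ and $\dot V_n/\hat V_n\xrightarrow{p}1$. All parts of Theorem 2 hold for $\dot m$ and $\dot V_n$.*

For bounded $b_n$, consistency of $\dot\theta$ is enough. Theorem 4 of [13] requires the normalized whitening matrix to have finitely many distinct entries and boundedly many nonzero entries in each row and column. We need neither restriction, but we do require differentiability in $\theta$.

The estimator $\dot m$ uses only second moments. To exploit the shape of the innovation law we add the following assumption, which implies A6.

**Assumption A7.**

1. $\kappa_n=0$, $\Omega(\theta)=P(\theta)P(\theta)'$ with $P(\theta)$ square, and the absolute row and column sums of $P^{-1}=P(\theta_0)^{-1}$ are bounded.
2. The $\varepsilon_i$ are iid with a fixed law $F$, and $E|\varepsilon_1|^{2+\eta}<\infty$.
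3. For some $1\le b_n=O(\ln n)$, $P(\theta)$ has continuous partial derivatives with $\|P^{-1}\partial^\nu P(\theta)\|\le Cb_n^{|\nu|}$ for $|\theta-\theta_0|\le1/b_n$ and $1\le|\nu|\le p+1$.
4. $\dot\theta-\theta_0=O_p(n^{-1/2})$ and $J^2\le n^{1-\eta}q$.

The bandwidths given above for $D=1$, $s=2$ satisfy the last inequality.

Fix $C^2$ functions $\chi_1,\chi_2,\dots$ on $\mathbb R$, bounded by one together with their first two derivatives. Require that every compactly supported $C^1$ function can be approximated uniformly, together with its derivative, by their linear combinations. Let $M=M_n\to\infty$ with $M=O(\ln\ln n)$.

Let $\dot\beta$ be the feasible first-step coefficient vector, and put

$$\dot\varepsilon=P(\dot\theta)^{-1}(\vec y-B\dot\beta),\qquad \dot c_l=n^{-1}\sum_i\chi_l'(\dot\varepsilon_i).$$

Let $\dot\Xi$ be the $n\times M$ matrix whose $l$th column is $(\chi_l(\dot\varepsilon_i)-\dot c_l\dot\varepsilon_i)_{i\le n}$, centered to have average zero. Define

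$$\dot\gamma=\left(\dot\Xi'\dot\Xi+\frac nMI_M\right)^{-1}\dot\Xi'\dot\varepsilon,\qquad \dot z=\frac{P(\dot\theta)^{-1}\vec k}{\sum_i(\Omega(\dot\theta)^{-1})_{ii}k(X_i)},\qquad m^*(x)=\dot m(x)-\dot z'\dot\Xi\dot\gamma.$$

Let $I_F=\int (f_F')^2/f_F$ if $F$ has an absolutely continuous density $f_F$, and let $I_F=\infty$ otherwise.

**Theorem 4.** *Under Assumptions A1–A5, A7 and condition (a),*

$$v_n(x)^{-1/2}(m^*(x)-m_g(x))\xrightarrow{d}N(0,1/I_F),$$

*where the limit is zero if $I_F=\infty$.*

The law $F$ need not be symmetric. Since it has unit variance, $I_F>1$ unless $F$ is Gaussian.

The last theorem is a lower bound over all estimators, including those that use the true $P$ and $F$.

**Theorem 5.** *Let Assumptions A1–A5 hold with $\kappa_n=0$ and $ng^{2s+D}\ge c$. Let $P$ be square, and let the $\varepsilon_i$ be iid with a fixed law $F$ for which $I_F<\infty$. Assume (a), or (c), or (b) with all $f_i$ equal. Then for every continuous even $\Psi\ge0$ that is nondecreasing on $[0,\infty)$,*

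$$\sup_{C_0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{m\in\mathcal M(C_0)}E\,\Psi\!\left(\frac{T_n-m_g(x)}{V_n^{1/2}}\right)\ge E\,\Psi(I_F^{-1/2}Z),\qquad Z\sim N(0,1).$$

Theorems 2–4 allow $m$ to vary with $n$ in $\mathcal M(C_0)$. Hence, for bounded $\Psi$, the bound is attained by $\hat m$ when the errors are Gaussian. It is attained by $m^*$ under the conditions of Theorem 4, provided A7.4 holds uniformly over each class.

## 4. Selected applications

We take $\kappa_n=0$ and assume A1, A2 and A5. In Sections 4.1 and 4.2 the regressors have a common density $f$. By the *variance factor* we mean the coefficient of $R_K/(nqf(x))$ in the asymptotic variance.

### 4.1. Clustered data with arbitrary cluster size

Let there be $N\to\infty$ clusters of size $T=T_n$, and let $U_{it}=\alpha_i+\epsilon_{it}$. The two components are independent iid sequences with mean zero and positive variances $\sigma_\alpha^2$ and $\sigma_\epsilon^2$. Assumption A3 holds with a rectangular $P$. Assumption A4 holds because $\Omega\ge\sigma_\epsilon^2I_n$ and $\operatorname{tr}\Omega=O(n)$.

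Here $W1_n=1_n/(\sigma_\epsilon^2+T\sigma_\alpha^2)$, so $|P'W1_n|_\infty^2/(1_n'W1_n)\le1/N$ and (c) holds. The matrix $\Omega$ is linear in the two variances, and each derivative is dominated by a multiple of $\Omega$. Thus A6 holds for any consistent estimators. The feasible estimator is asymptotically normal with

$$V_n=\frac{R_K\sigma_\epsilon^2}{nqf(x)}\cdot\frac{\sigma_\epsilon^2+T\sigma_\alpha^2}{\sigma_\epsilon^2+(T-1)\sigma_\alpha^2}+\frac{\sigma_\epsilon^2+T\sigma_\alpha^2}{n}.$$

There is no restriction on the growth of $T$. For comparison, Shimizu [16] allows more general dependence within clusters, but his limit theorem for the local linear estimator requires $T^4/n\to0$.

In the simulation design of [13], $T=2$, $\sigma_\alpha^2=4$ and $\sigma_\epsilon^2=1$. The variance factor is $5$ for the local linear estimator, $2.25$ for their estimator, and $1.8$ for ours. The last value agrees with [20].

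### 4.2. Autoregressive and fractionally integrated errors

Let $\Phi(\mathsf B)(1-\mathsf B)^dU_i=\sigma\varepsilon_i$, with $U_i=0$ for $i\le0$. Here $\mathsf B$ is the backshift, $d\ge0$, and $\Phi$ is a polynomial with $\Phi(0)=1$ and no zero in the closed unit disc.

The coefficients $\pi_j$ of $\Phi(z)(1-z)^d$ are absolutely summable, so $P^{-1}$ has bounded absolute row and column sums. In particular $\Omega\ge cI_n$, which together with $\det\Omega=\sigma^{2n}$ gives A4.1. As an $n\times n$ matrix,

$$P=\sigma\Phi(\mathsf B)^{-1}\exp\Big(d\sum_{1\le j<n}\mathsf B^j/j\Big).$$

The factors commute and the sum has norm at most $1+\ln n$. Hence A7.3 holds with $b_n=\ln n$.

For $d<1/2$, the $i$th entry of $P'W1_n=P^{-1}1_n$ is asymptotic to $\Phi(1)i^{-d}/(\sigma\Gamma(1-d))$. Therefore (c) holds, and

$$V_n\sim\frac{\sigma^2R_K}{nqf(x)\sum_j\pi_j^2}+\frac{\sigma^2(1-2d)\Gamma(1-d)^2}{\Phi(1)^2\,n^{1-2d}}.$$

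Condition (a) becomes $n^{2d}q\to0$. For every $d\ge0$, including a unit root, Theorem 2.3 gives normality of $\hat m(x)-\hat m(x')$ at rate $\sqrt{nq}$.

When $d=0$ is known, a suitable $\dot\theta$ is easy to find. Let $H_0$ be the orthogonal projection onto the columns of $B$, and let $\check U=(I_n-H_0)\vec y$. Since $\|\Omega\|\le C$, both $|H_0U|^2$ and $|H_0(\mathsf B^j)'U|^2$ are $O_p(J)$. By A5, $|(I_n-H_0)\vec m|=o(1)$. Thus

$$\check U'\mathsf B^j\check U-U'\mathsf B^jU=O_p(J)=o_p(\sqrt n).$$

The Yule–Walker estimators based on $\check U$ are therefore root-$n$ consistent for iid innovations with a finite fourth moment.

With the AR(2) coefficients $0.5$ and $-0.4$ used in [13] and $\sigma=1$, the variance factor is $1.364$ for the local linear estimator and $1$ for both estimators in (2). It is $0.709$ for $\dot m$, as in [11]. For $m^*$ it is $0.709/I_F$, which is $0.355$ with Laplace innovations.

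### 4.3. Spatial autoregressive errors

Let $U=\sigma(I_n-\theta_1A)^{-1}\varepsilon$ with $|\theta_1|<1$. The known matrix $A$ has zero diagonal and absolute row and column sums at most one. Both $\Omega$ and $\Omega^{-1}$ are bounded, so A4 and (a) hold, and A7.1 and A7.3 hold with constant $b_n$. We obtain

$$v_n(x)=\frac{\sigma^2R_K}{q\sum_i\big(1+\theta_1^2\sum_jA_{ji}^2\big)f_i(x)}.$$

With this $P$, both variances in (2) lack the term in $\theta_1^2$. The model need have neither independent clusters nor stationarity, so it is not covered by [11,20].

## 5. Summary

For compactly supported mixing regressors, the variance in Theorem 3 of [13] can be replaced by (3), without mixing or summability of the errors, at the price of a level term that is negligible in their setting. This requires a tight spectrum bounded below by $c/\ln n$. Under A7 and (a), the variance can be divided further by $I_F$, and Theorem 5 shows that the result is sharp at rate-optimal bandwidths.

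The results have four limits.

- For $D>1$ we require more than two derivatives, and A5 excludes very small second-step bandwidths.
- Optimality refers to the target $m_g(x)$, that is, to a given kernel and bandwidth.
- Without the lower eigenvalue bound, we prove an upper bound on the variance but not efficiency.
- When the level term is not negligible, we prove efficiency only for Gaussian errors and identically distributed regressors.

## Appendix A

Write $\tilde\phi=\vec\phi-\mu_\phi$ and $\Gamma_{\phi\psi}=E\tilde\phi\tilde\psi'$. By A1.1 the $f_i$ are uniformly bounded. We use the inequality $|\operatorname{cov}(\xi,\xi')|\le4\alpha(t)$, valid for variables bounded by one that depend on blocks of regressors separated by $t$ indices [2].

**Lemma 1.** *Let A1 hold and let $\phi,\psi$ be square-integrable.*

1. *For $i\ne j$,*
$$|\operatorname{cov}(\phi(X_i),\psi(X_j))|\le C\min\{\|\phi\|_1\|\psi\|_1,\ |i-j|^{-a/2}\|\phi\|_2\|\psi\|_2\}.$$
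*Consequently $\|\Gamma_{\phi\psi}\|\le C\|\phi\|_2\|\psi\|_2$.*
2. *$\operatorname{tr}\Gamma_{\psi\psi}\ge cn\|\psi-\ell(\psi)\|_2^2$.*
3. *Let $|\phi|,|\psi|\le1$ vanish outside sets $G,G'$, and put $\pi=|G||G'|+|G\cap G'|$, where $|\cdot|$ is Lebesgue measure. For every nonrandom matrix $A$,*
$$\operatorname{var}(\tilde\phi'A\tilde\psi)\le C\pi^{1-2/a}\|A\|_F^2.$$

**Proof.** 1. Let $f_{ij}$ be the density of $(X_i,X_j)$, and consider the integral operator with kernel $f_{ij}(u,u')-f_i(u)f_j(u')$. Its norm from $L^1$ to $L^\infty$ is at most $C$, which gives the first bound. Its norm from $L^\infty$ to $L^1$ is at most $C\alpha(|i-j|)$. By the Riesz–Thorin theorem its norm on $L^2$ is at most $C\alpha(|i-j|)^{1/2}$, which gives the second. Since $a>2$, the absolute row and column sums of $\Gamma_{\phi\psi}$ are at most $C\|\phi\|_2\|\psi\|_2$.

2. We have

$$\frac1n\operatorname{tr}\Gamma_{\psi\psi}=\frac12\iint(\psi(u)-\psi(u'))^2\,\frac1n\sum_if_i(u)f_i(u')\,du\,du'.$$

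The weight is at least $\bar f_n(u)^2-C|u-u'|\bar f_n(u)$. It is therefore bounded away from zero when $|u-u'|\le r_0$, for a fixed $r_0>0$.

Divide the cube into a fixed number of equal subcubes, so that the union of two neighbours has diameter at most $r_0$. Up to a constant, the double integral dominates the variance of $\psi$ on each subcube and the squared difference between its means on neighbouring subcubes. Summing along chains of neighbours, it dominates $\|\psi-\int\psi\|_2^2$. Finally, $\|\psi-\ell(\psi)\|_2\le C\|\psi-\int\psi\|_2$.

3. The variance equals

$$\operatorname{tr}(A'\Gamma_{\phi\phi}A\Gamma_{\psi\psi})+\operatorname{tr}(A'\Gamma_{\phi\psi}A'\Gamma_{\phi\psi})+\sum_{i,j,i',j'}A_{ij}A_{i'j'}c_{iji'j'},$$

where $c_{iji'j'}$ is the joint cumulant of $\phi(X_i),\psi(X_j),\phi(X_{i'}),\psi(X_{j'})$. By part 1, the traces are at most $C\pi\|A\|_F^2$ in absolute value.

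Each term in the moment expansion of the cumulant is bounded by a multiple of $E|\phi(X_i)\psi(X_j)|$ or of $E|\phi(X_i)|E|\psi(X_j)|$. Hence $|c_{iji'j'}|\le C\pi$.

If $t=\max(|i'-i|,|j'-i|)\ge1$, the four indices split into two groups separated by at least $t/3$. Factoring every moment across this split makes the cumulant vanish, and changes each moment by at most $Ct^{-a}$. Hence also $|c_{iji'j'}|\le Ct^{-a}$.

At most $8t$ pairs $(i',j')$ correspond to a given $t\ge1$, so

$$\sum_{i',j'}|c_{iji'j'}|\le C\pi+C\sum_{t\ge1}t\min(\pi,t^{-a})\le C\pi^{1-2/a}.$$

Now use $2|A_{ij}A_{i'j'}|\le A_{ij}^2+A_{i'j'}^2$ and the symmetry of the cumulant in the two pairs. $\square$

**Proof of Theorem 1.** 1. With $\epsilon$ and $M$ as in A4.1, $W\ge(M+1)^{-1}(I_n-\Pi)$ for a projection $\Pi$ of rank at most $\epsilon n$. For every positive semidefinite $\Gamma$, therefore,

$$\operatorname{tr}(W\Gamma)\ge(M+1)^{-1}(\operatorname{tr}\Gamma-\epsilon n\|\Gamma\|).$$

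Taking $\Gamma=\operatorname{diag}\{f_i(u)\}$ and $\epsilon$ small gives $\tau_n(u)\ge cn$.

Next put $\psi_0=\psi-\ell(\psi)$. We have $\|\psi\|_E^2=\mu_\psi'W\mu_\psi+\operatorname{tr}(W\Gamma_{\psi_0\psi_0})$, so the same inequality and Lemma 1 give (6). In particular $\|\cdot\|_E$ is a norm, and $\lambda$ is well defined.

2. For $\psi\in\mathcal S$, let $\beta$ be the coefficient vector of $\psi_0$, and put $\tilde B=B-EB$. Then $\vec\psi=\mu_\psi+\tilde B\beta$, and

$$\|\psi\|_X^2-\|\psi\|_E^2=2\mu_\psi'W\tilde B\beta+\beta'(\tilde B'W\tilde B-E\tilde B'W\tilde B)\beta.$$

By (6), $|W^{1/2}\mu_\psi|\le\|\psi\|_E$ and $|\beta|\le Cn^{-1/2}\|\psi\|_E$.

Let $\Pi$ now project onto the nonrandom space $\{W^{1/2}\mu_\psi:\psi\in\mathcal S\}$, whose dimension is at most $CJ$. Lemma 1.1 gives

$$E\|\Pi W^{1/2}\tilde B\|_F^2=\sum_r\operatorname{tr}(\Pi W^{1/2}\Gamma_{B_rB_r}W^{1/2})\le C\Lambda J^2.$$

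The first term is thus $O_p(J\sqrt{\Lambda/n})\|\psi\|_E^2$, uniformly in $\psi$.

For the second term apply Lemma 1.3, with $\|W\|_F^2\le n\Lambda^2$. There are $O(J^2)$ pairs of basis functions on different cubes, for which $\pi=J^{-2}$. There are $O(J)$ pairs on the same cube, for which $\pi\le2/J$. Hence

$$E\|\tilde B'W\tilde B-E\tilde B'W\tilde B\|_F^2\le Cn\Lambda^2J^2(J^{4/a}+J^{2/a}).$$

The supremum is therefore $O_p(\Lambda J^{1+2/a}n^{-1/2})$, which is $o_p(1)$ by A5.

3. We have $L_n=\sup_{0\ne\psi\in\mathcal S}\ell(\psi)^2/\|\psi\|_E^2$, and $\psi=1$ gives the lower bound. By (6), $\|\psi_0\|_E^2\le C\Lambda n\|\psi_0\|_2^2\le C\Lambda\|\psi\|_E^2$. Hence

$$|\ell(\psi)|(1_n'W1_n)^{1/2}\le\|\psi\|_E+\|\psi_0\|_E\le C\Lambda^{1/2}\|\psi\|_E.$$

Also $\|\psi\|_E^2\ge\lambda_{\min}(W)\,n\,\ell(\psi)^2$, which gives the second upper bound. If the $f_i$ are equal, then $\langle1,\psi\rangle_E=1_n'W1_n\,\ell(\psi)$, which identifies $\lambda$. $\square$

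**Proof of Theorem 2.** Write $\tau=\tau_n(x)$, $v=v_n(x)$ and $\phi=k/\tau$. Since $cn\le\tau\le Cn\Lambda$,

$$\frac{c}{nq\Lambda}\le v\le\frac C{nq},\qquad \int k\phi=v,\qquad \|\phi\|_\infty\le Cv,\qquad \|\phi\|_2^2=\frac{qv^2}{R_K},\qquad |\mu_\phi|^2\le Cqv.$$

*Step 1: an approximate representer.* We show that, for all square-integrable $\psi$,

$$\left|\langle\phi,\psi\rangle_E-\int k\psi+\ell(\psi)\right|\le\epsilon_nv^{1/2}\|\psi\|_E,\qquad \epsilon_n=C\Lambda(g+q^{1/2-1/a})\to0. \tag{8}$$

Write

$$\langle k,\psi\rangle_E=\mu_k'W\mu_\psi+\sum_{i,j}w_{ij}\operatorname{cov}(k(X_i),\psi_0(X_j)).$$

The first term is at most $C(\Lambda n)^{1/2}\|\psi\|_E$ in absolute value. By Lemma 1.1, the terms with $i\ne j$ contribute at most

$$C\Lambda n\|\psi_0\|_2\sum_{t\ge1}\min(1,q^{-1/2}t^{-a/2})\le C\Lambda nq^{-1/a}\|\psi_0\|_2.$$

The terms with $i=j$ sum to $\int k\psi_0\tau_n+O(\Lambda n\|\psi_0\|_2)$. On the support of $k$ we have $|\tau_n-\tau|\le C\Lambda ng$. Replacing $\tau_n$ by $\tau$ therefore costs at most $C\Lambda ngq^{-1/2}\|\psi_0\|_2$.

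Finally, $\int k\psi_0=\int k\psi-\ell(\psi)$. Dividing by $\tau$ and using (6) gives (8).

*Step 2: its norm.* Taking $\psi=\phi$ in (8) and noting that $\ell(\phi)=O(qv)$, we get $\|\phi\|_E^2\sim v$.

Let $\phi_J$ be the $L^2$ projection of $\phi$ onto $\mathcal S$. On a cube contained in $x+[-g,g]^D$, the oscillation of $\phi$ is at most $Cvh/g$. The cubes meeting the boundary of that set have total volume at most $Cqh/g$. Thus $\|\phi-\phi_J\|_2^2\le C(h/g)qv^2$, and

$$\|\phi-\phi_J\|_E^2\le C\Lambda(h/g)v=o(v). \tag{9}$$

Put $\varphi=\phi+\lambda$ and $\varphi_J=\phi_J+\lambda$. Since $\langle\phi_J,\lambda\rangle_E=\ell(\phi_J)=O(q^{1/2}v)$, we have $\|\varphi_J\|_E^2\sim V_n$. By (8), (9) and the definition of $\lambda$,

$$\left|\langle\varphi_J,\psi\rangle_E-\int k\psi\right|\le o(V_n^{1/2})\|\psi\|_E\quad\text{uniformly in }\psi\in\mathcal S. \tag{10}$$

*Step 3: the expansion.* By Theorem 1.2, with probability tending to one there is a unique $\hat\varphi\in\mathcal S$ with $\langle\hat\varphi,\psi\rangle_X=\int k\psi$ for all $\psi\in\mathcal S$. From (5), $\hat m(x)=\vec{\hat\varphi}'W\vec y$ and $\hat V_n=\|\hat\varphi\|_X^2$.

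Take $\psi=\hat\varphi-\varphi_J$. By (10) and Theorem 1.2, which extends to inner products by polarization,

$$\|\psi\|_X^2=\int k\psi-\langle\varphi_J,\psi\rangle_X=o_p(V_n^{1/2})\|\psi\|_X.$$

Combining this with (9), Markov's inequality and Theorem 1.2 gives

$$\|\hat\varphi-\varphi\|_X^2=o_p(V_n),\qquad \|\varphi\|_X^2/V_n\xrightarrow{p}1,\qquad \hat V_n/V_n\xrightarrow{p}1. \tag{11}$$

Write $m=m_J+\rho$, where $m_J\in\mathcal S$ consists of Taylor polynomials and $\|\rho\|_\infty\le Ch^s$. Then

$$\hat m(x)-m_g(x)=\vec{\hat\varphi}'WU+\langle\hat\varphi,\rho\rangle_X-\int k\rho.$$

By A5, $\|\rho\|_X^2\le C\Lambda nh^{2s}\to0$ and $h^s=o(v^{1/2})$. The last two terms are therefore $o_p(V_n^{1/2})$.

Since $W\Omega W\le W$, the conditional variance of $(\vec{\hat\varphi}-\vec\varphi)'WU$ given $X$ is at most $\|\hat\varphi-\varphi\|_X^2$. With (11), this proves part 1.

*Step 4: normality.* Put $z=P'W\vec\phi$. Its entries are $z_j=t_j'\vec\phi$, where the $t_j$ are the columns of $WP$. As $\sum_jt_jt_j'\le W$, we have $|t_j|^2\le\Lambda$ and $\sum_j|t_j|^2\le n\Lambda$. Hence $\sup_j|t_j'\mu_\phi|^2\le C\Lambda qv=o(v)$.

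Lemma 1, with $A=t_jt_j'$, gives $E(t_j'\tilde\phi)^4\le C|t_j|^4v^4$. Therefore

$$\sum_jE(t_j'\tilde\phi)^4\le Cn\Lambda^2v^4\le\frac{C\Lambda^2}{nq^2}\,v^2=o(v^2),$$

because A5 implies $nq^2\ge n^\eta$. We conclude that

$$|z|_\infty=o_p(v^{1/2}). \tag{12}$$

By A3 and Lindeberg's theorem, applied conditionally on $X$, we have $\zeta'\varepsilon\xrightarrow{d}N(0,\varsigma^2)$ whenever $\zeta$ is a function of $X$ with $|\zeta|^2\xrightarrow{p}\varsigma^2$ and $|\zeta|_\infty\xrightarrow{p}0$.

For part 2, take $\zeta=P'W\vec\varphi/V_n^{1/2}$. Since $\kappa_n=0$, (11) gives $|\zeta|^2\xrightarrow{p}1$. Under (b) nothing more is needed. Under (a) or (c), $|P'W\vec\lambda|_\infty=o_p(V_n^{1/2})$; for (a) use $E|P'W\vec\lambda|^2\le L_n$. Together with (12), this gives $|\zeta|_\infty\xrightarrow{p}0$.

For part 3, subtract the versions of (8) at $x$ and $x'$, so that the terms $\ell(\psi)$ cancel. The two kernels eventually have disjoint supports, so (8) also gives $\langle\phi_x,\phi_{x'}\rangle_E=o(v_n(x)+v_n(x'))$. Steps 2–4 now apply with $k_x-k_{x'}$, $\phi_x-\phi_{x'}$ and $v_n(x)+v_n(x')$ in place of $k$, $\varphi$ and $V_n$.

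For part 4, (a) makes the second term of (7) $o_p(v^{1/2})$. We have $E|z|^2\le\|\phi\|_E^2\sim v$. Lemma 1, with $A=W\Omega W$, gives

$$\operatorname{var}(|z|^2)\le Cn\Lambda^2v^4+C\Lambda^2|\mu_\phi|^2\|\phi\|_2^2=o(v^2).$$

Choose a subsequence along which $E|z|^2/v$ converges, and use (12). $\square$

**Proof of Corollary 1.** Part 1 follows from $w_{ii}=\sum_j(p^{ji})^2$ and the Cauchy–Schwarz inequality.

For part 2, (a) follows from Theorem 1.3. Also,

$$1/w_{ii}=\min\{t'(\Omega+\kappa_nI_n)t:\ t_i=1\}.$$

Taking $t'$ to be the $i$th row of $P^{-1}$ divided by $p^{ii}$ gives $1/w_{ii}\le(p^{ii})^{-2}+C\kappa_n$. Insert this into $1/\tau_n(x)\le\sum_iw_{ii}^{-1}f_i(x)/(\sum_if_i(x))^2$. $\square$

**Proof of Theorem 3.** Choose $\delta_n\to0$ such that $b_n|\dot\theta-\theta_0|\le\delta_n$ with probability tending to one. For $t$ in the unit ball of $\mathbb R^p$, put

$$G(t)=\left[I_n+W^{1/2}\{\Omega(\theta_0+\delta_nt/b_n)-\Omega\}W^{1/2}\right]^{-1}.$$

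The weight matrix at $\theta_0+\delta_nt/b_n$ is $W^{1/2}G(t)W^{1/2}$. By A6, $G(t)-I_n$ and its derivatives up to order $p+1$ are $O(\delta_n)$ in operator norm, uniformly in $t$.

Let the columns of $Q$ be an orthonormal basis for the column space of $W^{1/2}B$, and put $u_0=W^{1/2}\vec{\hat\varphi}$. The estimator at $t$ is $u(t)'W^{1/2}\vec y$, where

$$u(t)=G(t)Q(Q'G(t)Q)^{-1}Q'u_0,\qquad u(0)=u_0.$$

The product and inverse rules give $|\partial^\nu(u(t)-u_0)|\le C\delta_n\hat V_n^{1/2}$ for $0\le|\nu|\le p+1$. Since $Q'(u(t)-u_0)=0$, the difference from $\hat m(x)$ is

$$Z(t)+(u(t)-u_0)'W^{1/2}\vec\rho,\qquad Z(t)=(u(t)-u_0)'W^{1/2}U.$$

The second term is uniformly $o_p(V_n^{1/2})$. For the first, Sobolev's inequality on the ball and $W^{1/2}\Omega W^{1/2}\le I_n$ give

$$E\Big(\sup_tZ(t)^2\,\Big|\,X\Big)\le C\sum_{|\nu|\le p+1}\int E\big((\partial^\nu Z(t))^2\mid X\big)\,dt\le C\delta_n^2\hat V_n.$$

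The variance estimator at $t$ is $u_0'Q(Q'G(t)Q)^{-1}Q'u_0=\hat V_n(1+O(\delta_n))$. The same argument applies to the difference in Theorem 2.3. $\square$

**Proof of Theorem 4.** Now $\Lambda=O(1)$ and $v\asymp1/(nq)$. For $z=P^{-1}\vec\phi$, A7.1 and the proof of Theorem 2 give

$$|z|_\infty\le Cv,\qquad |z|_1=O_p(1),\qquad |z|^2/v\xrightarrow{p}1.$$

By Theorems 2 and 3, $\dot m(x)-m_g(x)=z'\varepsilon+o_p(v^{1/2})$.

*Step 1: residuals.* Put $\delta=n^{-1/2}\ln n$. By A7.3, A7.4 and Taylor's theorem,

$$S:=P(\dot\theta)^{-1}P=I_n+\sum_{j\le p}\Delta_jA_j+R,$$

where the $A_j$ are nonrandom, $\|A_j\|\le C$, $\Delta_j=O_p(\delta)$ and $\|R\|=O_p(\delta^2)$.

Put $r=P^{-1}\vec\rho$, so that $|r|\le C(\ln n)^{-2}$. Let $H$ be the projection onto the column space of $P^{-1}B$. The vector $d=P^{-1}(B\dot\beta-\vec m_J)$ minimizes $|S(\varepsilon+r-d)|$ over that space. Hence

$$|d|\le|H(\varepsilon+r)|+O_p(\delta)|\varepsilon+r|=O_p(\sqrt J).$$

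Since $\dot\varepsilon=S(\varepsilon+r-d)$, we obtain

$$\dot\varepsilon=\varepsilon-d+\sum_j\Delta_jA_j\varepsilon+r^*,\qquad |r^*|=O_p((\ln n)^{-2}),\qquad |\dot\varepsilon-\varepsilon|=O_p(\sqrt J). \tag{13}$$

*Step 2: the correction term.* Put $c_l=E\chi_l'(\varepsilon_1)$ and $e_l(y)=\chi_l(y)-E\chi_l(\varepsilon_1)-c_ly$. Then $Ee_l(\varepsilon_1)=Ee_l'(\varepsilon_1)=0$, $|e_l'|\le2$ and $|e_l''|\le1$.

Let $\Xi$ have columns $\Xi_l=e_l(\varepsilon)$, with functions applied entrywise. The column $\dot\Xi_l$ is $e_l(\dot\varepsilon)-(\dot c_l-c_l)\dot\varepsilon$, centered. By (13),

$$\sum_l|\dot c_l-c_l|=O_p(M\sqrt{J/n}),\qquad \sum_l|\dot\Xi_l-\Xi_l|=O_p(M\sqrt J). \tag{14}$$

Let $\bar z=O_p(1/n)$ be the average of the entries of $z$, and put $t=z-\bar z1_n$. The three norms of $t$ obey the same upper bounds as those of $z$, and

$$z'(\dot\Xi_l-\Xi_l)=t'(e_l(\dot\varepsilon)-e_l(\varepsilon))-(\dot c_l-c_l)t'\dot\varepsilon-\bar z1_n'\Xi_l. \tag{15}$$

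Let $u_l=(t_ie_l'(\varepsilon_i))_{i\le n}$. Using (13) and $d=Hd$, the first term of (15) is bounded in absolute value by

$$|Hu_l||d|+|t|_\infty|d|^2+2\sum_j|\Delta_j|\sum_i|t_i||(A_j\varepsilon)_i|+2|t||r^*|.$$

Given $X$, the entries of $u_l$ are independent with mean zero, so $E(|Hu_l|^2\mid X)\le CJv^2$. Also $E|(A_j\varepsilon)_i|\le C$. Summed over $l$, the first term is therefore $O_p(M\{Jv+\delta+v^{1/2}(\ln n)^{-2}\})$.

Since $t'\dot\varepsilon=O_p(\sqrt{vJ})$, the other two terms of (15) sum to $O_p(M\{v^{1/2}Jn^{-1/2}+n^{-1/2}\})$.

Next, write $((S-I_n)z)'\dot\Xi_l$ as

$$((S-I_n)z)'(\dot\Xi_l-\Xi_l)+\sum_j\Delta_j(A_jz)'\Xi_l+(Rz)'\Xi_l.$$

Summed in absolute value over $l$, this is $O_p(Mv^{1/2}\{\delta\sqrt J+\delta+\delta^2\sqrt n\})$.

By A7.4, $Jv^{1/2}=O(n^{-\eta/2})$. Also $\delta v^{-1/2}=O(q^{1/2}\ln n)$. Collecting terms gives

$$|\dot\Xi'Sz-\Xi'z|_1=O_p(Mv^{1/2}(\ln n)^{-2}),\qquad |\Xi'z|_1=O_p(Mv^{1/2}). \tag{16}$$

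*Step 3: the coefficients.* Write $e=(e_1,\dots,e_M)'$, and let $\gamma$ minimize

$$E(\varepsilon_1-\gamma'e(\varepsilon_1))^2+|\gamma|^2/M.$$

Comparison with $\gamma=0$ gives $|\gamma|^2\le M$ and $E(\gamma'e(\varepsilon_1))^2\le4$.

Take $\eta\le2$ without loss of generality. The von Bahr–Esseen inequality [19] states that $E|\sum_i\xi_i|^r\le2\sum_iE|\xi_i|^r$ for independent centered variables and $1\le r\le2$. Apply it with $r=1+\eta/2$, and use (13) and (14). It follows that $\dot\Xi'\dot\Xi/n$ and $\dot\Xi'\dot\varepsilon/n$ differ from $Ee(\varepsilon_1)e(\varepsilon_1)'$ and $Ee(\varepsilon_1)\varepsilon_1$ by $O_p(M^2n^{-c})$. The matrix $(\dot\Xi'\dot\Xi/n+I_M/M)^{-1}$ has norm at most $M$, so $|\dot\gamma-\gamma|=O_p(M^4n^{-c})$.

The denominator of $\dot z$ is $\tau(1+o_p(1))$. Indeed, $(\Omega(\dot\theta)^{-1})_{ii}=w_{ii}(1+O_p(\delta))$ uniformly in $i$, while $\sum_iw_{ii}k(X_i)$ has mean $\tau+O(ng)$ and variance $O(n/q)$. Thus $\dot z=(1+o_p(1))Sz$, with a scalar factor. Since $z'\Xi\gamma=O_p(v^{1/2})$, (16) yields

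$$m^*(x)-m_g(x)=\sum_iz_i\xi_n(\varepsilon_i)+o_p(v^{1/2}),\qquad \xi_n(y)=y-\gamma'e(y). \tag{17}$$

*Step 4: the limit.* By Huber [5, Theorem 4.2], $I_F$ is the supremum of $(E\chi'(\varepsilon_1))^2/E\chi(\varepsilon_1)^2$ over compactly supported $C^1$ functions with $E\chi(\varepsilon_1)^2>0$.

Take such a $\chi$ with $E\chi'(\varepsilon_1)=1$, and approximate $-\chi$ by a finite combination $\sum_l\gamma_l^0\chi_l$. Then $y-\sum_l\gamma_l^0e_l(y)$ approximates $\chi(y)-E\chi(\varepsilon_1)$ in $L^2(F)$. The penalty on the fixed vector $\gamma^0$ tends to zero, so

$$\limsup_n E\xi_n(\varepsilon_1)^2\le1/I_F.$$

As $E\xi_n(\varepsilon_1)=0$, this settles the case $I_F=\infty$.

If $I_F<\infty$, let $\varrho=-f_F'/f_F$. Integration by parts gives $E(\xi_n\varrho)=E\xi_n'=1$. Hence

$$E(\xi_n-\varrho/I_F)^2=E\xi_n^2-1/I_F\to0.$$

We may therefore replace $\xi_n$ by $\varrho/I_F$ in (17), and Lindeberg's theorem completes the proof. $\square$

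**Proof of Theorem 5.** We use two standard facts.

First, let $I_F<\infty$, $|\zeta|^2\to b>0$ and $|\zeta|_\infty\to0$. Then the laws of $\varepsilon+t\zeta$, $t\in\mathbb R$, are locally asymptotically normal with information $bI_F$ [6, Chapter II]. For Gaussian $F$ the condition on $|\zeta|_\infty$ is unnecessary. A subsequence argument extends the statement to an observed $\zeta$ that is independent of $\varepsilon$ and satisfies the conditions in probability.

Second, suppose that in such a family the normalized estimand at $t$ converges to $b't$. The local asymptotic minimax theorem [18, Theorem 3.11.5] states that, for any estimators, the supremum over finite sets of $t$ of the lower limit of the maximal risk is at least $E\Psi(b'Z/\sqrt{bI_F})$.

Suppose the assertion fails. A diagonal choice gives a subsequence and estimators whose maximal risk over each fixed $\mathcal M(C_0)$ is eventually below one constant smaller than $E\Psi(I_F^{-1/2}Z)$. Passing to a further subsequence, let $v/V_n\to\omega\in[0,1]$.

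Let $K^*$ be an infinitely differentiable kernel satisfying A2, and put

$$\psi_n(u)=V_n^{-1/2}\left\{\frac{v}{R_K}K^*\!\left(\frac{u-x}g\right)+L_n^*\right\}.$$

Here $L_n^*=0$ under (a), and $L_n^*=L_n$ in the other two cases. The derivatives of $\psi_n$ of order $s$ are $O(v^{1/2}g^{-s})=O(1)$. Thus, for $t$ in a finite set, the functions $m=t\psi_n$ lie in a fixed $\mathcal M(C_0)$.

Under $m=t\psi_n$ we have $P^{-1}\vec y=\varepsilon+t\zeta$, where $\zeta=P'W\vec\psi_n$. Apply (11), (12) and Theorem 1.3 with $K^*$ in place of $K$. This gives

$$|\zeta|^2\xrightarrow{p}b=\omega\frac{\int (K^*)^2}{R_K}+1-\omega,$$

and $|\zeta|_\infty\xrightarrow{p}0$ under (a) or (c). Moreover,

$$V_n^{-1/2}\int k\psi_n\to b'=\omega\frac{\int KK^*}{R_K}+1-\omega.$$

The constant above is therefore at least $E\Psi(b'Z/\sqrt{bI_F})$. Let $K^*\to K$ in $L^2$, so that $b,b'\to1$. Fatou's lemma gives a contradiction. $\square$
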